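\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bGam}{\bar{\Gamma}}
\newcommand{\pp}[1]{\left[#1\right]^{+}}
\newcommand{\DS}{\textup{\textsf{DDID-Sel}}}
\newcommand{\LE}{\textup{\textsf{List-Equation}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Robust selection with information discovery is W[1]-hard\\ in the number of distinct deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decision-dependent information discovery (DDID) for the $p$-selection problem, where $q$ of the $n$ costs are queried and the costs range over the budget polytope. Chen, German, Omer and Poss proved that this problem is NP-complete, but polynomially solvable when all deviations are equal. We show how far their positive result extends in terms of the number $k$ of distinct deviations. On the negative side, when $p$ is part of the input and the data are written in binary, the problem is W[1]-hard with respect to $k$. For every fixed $\eps>0$, it remains W[1]-hard, and NP-hard, when all deviations are within a factor $1+\eps$ of each other and the uncertainty budget is below one. On the positive side, the problem can be solved through at most $n^{2k-1}$ linear programs, and it is fixed-parameter tractable in $k$ for every fixed $p$. Hence, unless $\mathrm{FPT}=\mathrm{W}[1]$, polynomiality extends to any fixed $k$, but with an exponent that must grow with $k$ when $p$ is unbounded.\\

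\noindent\textbf{Keywords:} robust optimization, DDID, budget uncertainty, parameterized complexity, selection problem
\end{abstract}

\section{Introduction}

Robust optimization protects a decision against the worst realization of uncertain data. Decision-dependent information discovery, proposed in~\cite{VGY}, adds a preliminary step in which a chosen part of these data is observed. We consider this model for the selection problem with uncertain costs. Given nominal costs $c$, deviations $d>0$ and a budget $\Gamma>0$, let $\Xi=\{\xi\in\R^n\mid 0\le\xi\le d,\ \sum_{i}\xi_i/d_i\le\Gamma\}$. The cost of querying $Q\subseteq[n]$ is
\[
\Phi(Q):=\max_{\mu\in\Xi}\ \ \min_{Y\subseteq[n],\,|Y|=p}\ \ \max_{\xi\in\Xi:\ \xi_i=\mu_i\ \forall i\in Q}\ \ \sum_{i\in Y}(c_i+\xi_i).
\]
Thus, the adversary reveals the queried costs, $p$ items are selected, and the adversary spends what is left of its budget on the unqueried items. An instance $I$ of problem \DS\ consists of $p,q\le n$ and of rationals $c,d,\Gamma,z$ written in binary. It asks whether $\Phi(Q)\le z$ for some $Q$ with $|Q|=q$.

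Exact algorithms for DDID with cost uncertainty were developed in~\cite{PGDT,OPR}, and~\cite{OPR} shows that $\Phi(Q)$ can be evaluated in polynomial time. The complexity of choosing $Q$ was addressed by Chen, German, Omer and Poss~\cite{CGOP}. They prove that \DS\ is NP-complete already for $p=2$. They also prove that it is polynomial for arbitrary $p$ when all deviations are equal, a case they motivate by identical sensors.

This leaves open the instances with a few types of sensors, or with almost identical ones. Let $k$ denote the number of distinct values among $d_1,\dots,d_n$. There are reasons to expect an algorithm running in time $f(k)|I|^{O(1)}$. Without queries, $k+1$ nominal problems suffice~\cite{BS}. Moreover, the hardness proof of~\cite{CGOP} encodes a partition problem in the deviations, and such problems are fixed-parameter tractable in the number of distinct numbers~\cite{FGR}.

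Our main contribution is to show that no such algorithm exists unless $\mathrm{FPT}=\mathrm{W}[1]$. We reduce any binary constraint satisfaction problem (CSP) with $M$ constraints to an instance of \DS\ with $k\le18M+4$. For any fixed $\eps>0$, the instance can be chosen so that $\max_id_i\le(1+\eps)\min_id_i$, $\Gamma<1$ and $p=q+1$. In particular, almost equal deviations already make the problem NP-hard. We complement this lower bound with two algorithms. The first solves at most $n^{2k-1}$ linear programs, which for $k=1$ is the bound of~\cite{CGOP}. The second runs in time $f(k,p)\,n^{p(p+1)}|I|^{O(1)}$. It shows that, unless $\mathrm{FPT}=\mathrm{W}[1]$, our lower bound cannot be obtained from $2$-selection or from any other fixed $p$. We do not determine the best exponent as a function of $k$, nor the complexity for the joint parameter $k+p$.

We borrow one idea from the reduction of~\cite{CGOP}: a continuous choice of the adversary can enforce a linear equation whose coefficients are the numbers $1/d_i$. With few deviations this yields an equation in few integer variables, which is easy to solve. The new ingredient is a gadget with six deviations that confines such a variable to an arbitrary list of values. Among related works, \cite{CGP} studies selection with queries under the discrete budget set, and~\cite{GS} studies the parameterized complexity of robust scheduling with budget uncertainty and no queries.

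Section~\ref{sec:ref} recalls a reformulation of $\Phi$. Section~\ref{sec:hard} proves the lower bound. Sections~\ref{sec:xp} and~\ref{sec:fpt} give the algorithms for fixed $k$ and for fixed $p$, respectively.

\section{Reformulation of $\Phi(Q)$}
\label{sec:ref}

Given $Q$ and $\mu$, we call $x_i:=c_i+\mu_i$ the \emph{revealed cost} of $i\in Q$, and $\bGam:=\Gamma-\sum_{i\in Q}\mu_i/d_i$ the \emph{residual budget}. Let $\Theta:=\{0,d_1,\dots,d_n\}$. Dualizing the innermost maximization as in~\cite{BS}, the worst-case cost of $Y$ is $\min_{\theta\in\Theta}C(Y,\theta)$, where
\begin{equation}\label{eq:C}
C(Y,\theta):=\sum_{i\in Y\cap Q}x_i+\sum_{i\in Y\setminus Q}\bigl(c_i+\pp{d_i-\theta}\bigr)+\theta\bGam .
\end{equation}
If $\bGam\le1$ and $Y\not\subseteq Q$, the adversary spends the whole residual budget on one item, so the worst-case cost of $Y$ equals
\begin{equation}\label{eq:simple}
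\sum_{i\in Y\cap Q}x_i+\sum_{i\in Y\setminus Q}c_i+\bGam\max_{i\in Y\setminus Q}d_i .
\end{equation}
A \emph{class} is the set of all items that share a given deviation. We allow negative nominal costs, since adding a constant $t$ to every $c_i$ and $pt$ to $z$ gives an equivalent instance.

\section{Hardness of \DS\ with few deviations}
\label{sec:hard}

\subsection{An equation with lists}

An instance of \LE\ consists of an integer $R\ge1$ in unary, lists $A_1,\dots,A_m\subseteq\{0,\dots,R\}$, positive integers $a_1,\dots,a_m$, and an integer $T$ with $0\le T\le R\sum_\ell a_\ell$. It asks for $y\in A_1\times\dots\times A_m$ such that $\sum_\ell a_\ell y_\ell=T$.

A binary CSP has variables with values in $\{0,\dots,D-1\}$, $D\ge2$, and $M$ constraints, each listing the allowed pairs of values of two variables. The next encoding is standard.

\begin{lemma}\label{lem:csp}
A binary CSP reduces, in time polynomial in $M$ and $D$, to an instance of \LE\ with $m\le3M$ and $R=D^2-1$.
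\end{lemma}

\begin{proof}
Keep the at most $2M$ variables $y_u$ that occur in a constraint, with list $\{0,\dots,D-1\}$. If the $r$-th constraint bears on $(y_u,y_v)$, add a variable $y'_r$ with list $\{R-D\alpha-\beta\mid(\alpha,\beta)\text{ allowed}\}$ and the equation $y'_r+Dy_u+y_v=R$. This equation can be met exactly when $(y_u,y_v)$ is allowed. Its two sides always differ by less than $D^2$. Hence, multiplying the $r$-th equation by $D^{2r}$ and summing gives one equation that is equivalent to the system.
\end{proof}

\subsection{Polynomial reduction}

Fix an instance of \LE\ and a rational $\eps\in(0,\frac12]$. Our instance has \emph{main} items, which are worth querying, and \emph{fillers}, which are not. Selecting fewer main items forces the use of fillers with larger deviations. As a result, the adversary must lift the sum $S(s)$ of the $s$ smallest revealed costs above given heights at some checkpoints $s_j$. The budget this takes depends on the values $S(N_j)$, where $N_j$ counts the queries in the main classes $0,\dots,j$. Changing the residual budget moves all heights at once, which will enforce the equation. The convexity of $S$ will enforce the lists.

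\paragraph{Positions.} Let $U:=4mR$, $q:=(5m+6)U$, $p:=q+1$ and $z:=\frac12$. Define the convex function
\[
\varphi(s):=\sum_{\ell=0}^{m+1}\pp{s-5\ell U},
\]
and let $\varphi_\ell$ be the affine function, of slope $\ell+1$, that agrees with $\varphi$ on $I_\ell:=[5\ell U,5(\ell+1)U]$. We have $\varphi=\max_\ell\varphi_\ell$ on $[0,q]$, $\varphi(q)\ge q$, and $-\varphi(q)\le\varphi_\ell(0)\le0$. The index $j$ ranges over $\{0,\dots,3m+1\}$ unless stated otherwise, and $\ell(j):=\lceil j/3\rceil$. The reference points $P_j$ and the checkpoints $s_j$, which both lie in $I_{\ell(j)}$, are as follows, where $\ell\in[m]$:
\[
\begin{array}{c|ccccc}
j&0&3\ell-2&3\ell-1&3\ell&3m+1\\\hline
P_j&U&(5\ell+1)U&(5\ell+2)U&(5\ell+3)U+1&q\\
s_j&1&(5\ell+1)U&(5\ell+2)U&(5\ell+3)U&q
\end{array}
\]

\paragraph{Scales.} For $\ell\in[m]$, let $b_{3\ell-1}:=a_\ell U^{3m+1}$, and $b_j:=a_\ell U^{3m+1}+U^j$ for $j\in\{3\ell-2,3\ell\}$. Let $\bar b:=\sum_{j=1}^{3m}b_j$ and $T':=TU^{3m+1}$, so that $T'\le U\bar b/4$. Set
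\[
K:=\frac{\eps}{100p},\qquad \kappa:=\frac{K}{10\varphi(q)},\qquad \rho:=\frac{\kappa}{U\bar b},\qquad H:=\frac{\kappa^2\rho}{200q},
\]
and $\vartheta(s):=1-\kappa\varphi(s)$. This function decreases strictly from $1$ to $1-K/10$ on $[0,q]$. We often use that $\kappa\le K/(10U)$ and $mH\le qH\le\kappa/200$.

\paragraph{Weights.} Let $\Delta_j:=\rho b_j/(\ell(j)+1)$ for $j\in[3m]$, let $\Delta_{3m+1}:=1-\eps$, and define $\Delta_0$ by
\begin{equation}\label{eq:Delta0}
\Delta_0U\vartheta(1)+\sum_{j\ge1}\Delta_j\vartheta(P_j)=1+\kappa\rho T'.
\end{equation}
We have $\Delta_{3m+1}\vartheta(q)=1-\eps-(1-\eps)K/10$, $\sum_{j=1}^{3m}\Delta_j\le\kappa/U\le K/20$ and $0\le\kappa\rho T'\le\kappa^2/4$. Therefore,
\begin{equation}\label{eq:Delta0b}
\eps\le\Delta_0U\vartheta(1)\le\eps+K .
\end{equation}
Since $U\ge4$, the strictly decreasing weights $w_j:=\sum_{j'\ge j}\Delta_{j'}$ all lie in $[1-\eps,1-\eps/2]$.

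\paragraph{Main items.} Main class $j$ has deviation $1/w_j\in[1+\eps/2,1+2\eps]$. It contains $P_j-P_{j-1}$ ordinary items, where $P_{-1}:=0$. For each $\ell\in[m]$, class $3\ell-1$ also contains $R$ \emph{extra} items. Define
\[
\psi_\ell(y):=1+\frac1{U-y}+\begin{cases}0&\text{if }y\in A_\ell,\\U^{-3}&\text{otherwise,}\end{cases}\qquad y\in\{0,\dots,R\}.
\]
On this range, the first differences of $1/(U-y)$ are at least $U^{-2}$, and its second differences are at least $2U^{-3}$. Hence, the increments of $\psi_\ell$ are positive and nondecreasing, and they are clearly below $1$. The $t$-th extra item of class $3\ell-1$ receives the penalty $g_i:=H\Delta_{3\ell}\,(\psi_\ell(t)-\psi_\ell(t-1))$, and ordinary items receive $g_i:=0$. Item $i$ of class $j$ has nominal cost $c_i:=-v_id_i$, where
\[
v_i:=K-\frac\kappa2\sum_{j'\ge j}\Delta_{j'}\bigl(\ell(j')+1\bigr)-g_i .
\]
Both subtracted terms lie in $[0,K/20]$, so $0<v_i\le K$. Revealing the cost $x_i$ for this item uses $w_jx_i+v_i$ units of budget. In particular, any $x_i\in[0,\frac12]$ respects $0\le\mu_i\le d_i$.

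\paragraph{Fillers.} The fillers are numbered $t=2,\dots,p$. Filler $t$ has deviation $\vartheta(s_j)$, where $s_j$ is the largest checkpoint smaller than $t$. For each $\ell\in[m]$, filler $s_{3\ell}$ has nominal cost $H$ and filler $s_{3\ell}+1$ has nominal cost $-H$. All other fillers have nominal cost $0$, so any set of fillers costs at least $-mH$. The fillers of deviation at most $\vartheta(s_j)$ form the set $Z_j:=\{s_j+1,\dots,p\}$. It has $p-s_j$ elements and nominal cost $-h_j$, where $h_j:=H$ if $j\in\{3,6,\dots,3m\}$ and $h_j:=0$ otherwise.

\paragraph{Budget.} Finally, let
\[
\Gamma_0:=\frac12+Kq+\frac\kappa2\sum_j\Delta_j\,\varphi_{\ell(j)}(0),\qquad
\Gamma:=\Gamma_0+H\sum_{\ell\in[m]}\Delta_{3\ell}\,\psi_\ell(0).
\]
We have $\frac12+Kq-K/20\le\Gamma_0\le\Gamma<1$. As $\Gamma<1$ and $p>q$, the worst-case cost of every $Y$ is given by~\eqref{eq:simple}.

\subsection{Study of the query sets}

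We first show that the unqueried main items are too expensive to select, and that no filler should be queried.

\begin{proposition}\label{prop:block}
\begin{description}
\item[(a)] Suppose that all queried main items have nonnegative revealed costs and that $\bGam\ge\frac12-\kappa$. Then every $Y$ containing an unqueried main item has worst-case cost above $\frac12$.
\item[(b)] If $|Q|=q$ and $Q$ contains a filler, then $\Phi(Q)>\frac12$.
\end{description}
\end{proposition}

\begin{proof}
(a) Let $\hat d\ge1+\eps/2$ be the largest deviation of an unqueried main item of $Y$. Each such item has nominal cost at least $-K\hat d$. By~\eqref{eq:simple}, the cost of $Y$ is at least
\[
\hat d\,(\bGam-Kp)-mH\ge\Bigl(1+\frac\eps2\Bigr)\Bigl(\frac12-\frac\eps{50}\Bigr)-mH>\frac12 .
\]
(b) Reveal the cost $0$ for the queried main items and the nominal cost for the queried fillers. This uses at most $K(q-1)$ units of budget, so $\bGam\ge\frac12+K-K/20$. If $Y$ contains an unqueried main item, then (a) applies. Otherwise, $Y$ contains an unqueried filler, and it costs at least $\bGam(1-K/10)-mH>\frac12$.
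\end{proof}

In the rest of this subsection, $Q$ is a set of $q$ main items. Let $N_j$ be the number of items of $Q$ in the classes $0,\dots,j$, and let $\delta_j:=N_j-P_j$. There are $mR$ extra items and $mR$ unqueried main items, so $|\delta_j|\le mR=U/4$. Hence,
\begin{equation}\label{eq:Nj}
5\ell(j)U+\tfrac34U\le N_j\le5\ell(j)U+\tfrac72U,
\end{equation}
and in particular $N_j\in I_{\ell(j)}$. Moreover, $\delta_{3m+1}=0$. We define the \emph{imbalance} of $Q$ as
\[
G:=1-\Delta_0N_0\vartheta(1)-\sum_{j\ge1}\Delta_j\vartheta(N_j).
\]

\begin{proposition}\label{prop:G}
Either $G=0$ or $|G|\ge\kappa\rho$. Furthermore, $G=0$ if and only if $\delta_j=0$ for all $j\notin\{2,5,\dots,3m-1\}$ and the numbers $y_\ell:=\delta_{3\ell-1}$ satisfy $\sum_\ell a_\ell y_\ell=T$. In that case, $0\le y_\ell\le R$ for all $\ell\in[m]$.
\end{proposition}

\begin{proof}
The slope of $\vartheta$ on $I_\ell$ is $-\kappa(\ell+1)$, so~\eqref{eq:Delta0} gives
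\[
G=-\Delta_0\vartheta(1)\,\delta_0+\kappa\rho\Bigl(\sum_{j=1}^{3m}b_j\delta_j-T'\Bigr).
\]
The second term is at most $\kappa\rho U\bar b/2=\kappa^2/2$ in absolute value. If $\delta_0\ne0$, then~\eqref{eq:Delta0b} yields $|G|\ge\eps/U-\kappa^2/2\ge\kappa\rho$. If $\delta_0=0$, then $G/(\kappa\rho)$ is the integer
\[
\sum_{j\in[3m],\ j\not\equiv2\ (\mathrm{mod}\ 3)}U^j\delta_j+U^{3m+1}\Bigl(\sum_{j=1}^{3m}a_{\ell(j)}\delta_j-T\Bigr).
\]
Since $|\delta_j|<U$, this integer is zero exactly when all $\delta_j$ in the first sum are zero and $\sum_\ell a_\ell y_\ell=T$. Then $Q$ contains $U+y_\ell$ of the $U+R$ items of class $3\ell-1$, and $U+1-y_\ell$ of the $U+1$ items of class $3\ell$. Hence, $0\le y_\ell\le R$.
\end{proof}

We next compute the budget used by the adversary. For $\eta\in\R$, define
\[
B_\eta(s):=\tfrac12-\bigl(\tfrac12+\eta\bigr)\vartheta(s)=\tfrac\kappa2\varphi(s)-\eta\vartheta(s),
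\]
and let $X_0^\eta:=N_0B_\eta(1)$ and $X_j^\eta:=B_\eta(N_j)$ for $j\ge1$. Write $g(Q):=\sum_{i\in Q}g_i$.

\begin{proposition}\label{prop:id}
Let $X_j$ be the total revealed cost of the items of $Q$ in the classes $0,\dots,j$. For every $\eta\in\R$,
\begin{equation}\label{eq:id}
\frac12+\eta+\sum_{i\in Q}\frac{\mu_i}{d_i}=\Gamma_0+\eta G+\sum_j\Delta_j\bigl(X_j-X_j^\eta\bigr)-g(Q).
\end{equation}
\end{proposition}

\begin{proof}
The definitions of $w_j$ and $v_i$ give
\[
\sum_{i\in Q}\frac{\mu_i}{d_i}=\sum_j\Delta_jX_j+Kq-\frac\kappa2\sum_j\Delta_j\bigl(\ell(j)+1\bigr)N_j-g(Q).
\]
Since $N_0\varphi(1)=\varphi(N_0)$, we also have $\sum_j\Delta_jX_j^\eta=\frac\kappa2\sum_j\Delta_j\varphi(N_j)-\eta(1-G)$. The result follows because $\varphi(N_j)-(\ell(j)+1)N_j=\varphi_{\ell(j)}(0)$.
\end{proof}

The following result turns convex functions into strategies for the adversary.

\begin{proposition}\label{prop:strat}
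Let $|\eta|\le\kappa/100$, and let $S$ be a maximum of finitely many affine functions with slopes in $[\kappa/4,1/2]$. Assume that $S(0)=0$, that $S(s_j)\ge B_\eta(s_j)+h_j$ for all $j$, and that
\begin{equation}\label{eq:slack}
\Gamma_0+\eta G+\sum_j\Delta_j\bigl(S(N_j)-X_j^\eta\bigr)-g(Q)<\Gamma .
\end{equation}
Then $\Phi(Q)>\frac12$.
\end{proposition}

\begin{proof}
List the items of $Q$ by increasing class index, and reveal the cost $S(s)-S(s-1)$ for the $s$-th one. Then $X_j=S(N_j)$, so~\eqref{eq:id} and~\eqref{eq:slack} show that the strategy is feasible and leaves $\bGam>\frac12+\eta$.

By Proposition~\ref{prop:block}(a), it remains to consider a set $Y$ made of $s$ queried items and $p-s\ge1$ fillers. As $S$ is convex, the queried items of $Y$ cost at least $S(s)$. Let $\vartheta(s_j)$ be the largest deviation among the fillers of $Y$. These fillers belong to $Z_j$, so $s\ge s_j$. If $s=s_j$, they form the whole set $Z_j$, and the first two sums in~\eqref{eq:simple} add up to at least $S(s_j)-h_j$. If $s>s_j$, these sums add up to at least $S(s_j)+\kappa/4-mH\ge S(s_j)$. In both cases, the cost of $Y$ exceeds $B_\eta(s_j)+(\frac12+\eta)\vartheta(s_j)=\frac12$.
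\end{proof}

We apply this result twice, first to enforce the equation and then to enforce the lists.

\begin{proposition}\label{prop:eq}
If $G\ne0$, then $\Phi(Q)>\frac12$.
\end{proposition}

\begin{proof}
Choose $\eta=\pm\kappa/100$ with $\eta G<0$. Define $L_0(s):=sB_\eta(1)$ and $L_\ell(s):=(\frac12+\eta)\kappa\varphi_\ell(s)-\eta$ for $\ell\in[m+1]$, and let
\[
S(s):=Hs+\max_{0\le\ell\le m+1}L_\ell(s).
\]
The slopes of $S$ lie in $[\kappa/4,1/2]$. We have $L_0(1)=B_\eta(1)$, and $L_\ell=B_\eta$ on $I_\ell$ for $\ell\ge1$. Hence, $S(s_j)\ge B_\eta(s_j)+H$ for all $j$.

Among $L_1,\dots,L_{m+1}$, the largest is $L_1$ on $I_0$, and $L_\ell$ on $I_\ell$ for $\ell\ge1$. Moreover,
\[
L_1(s)-L_0(s)=\bigl(\tfrac12+\eta\bigr)\kappa(s-5U)+\eta(s-1)
\]
is negative for $0\le s\le2U$ and positive for $s\ge\frac{23}4U$. Using $N_0\le\frac54U$ and~\eqref{eq:Nj}, we obtain $S(0)=0$ and $S(N_j)=X_j^\eta+HN_j$ for all $j$. By Proposition~\ref{prop:G} and $\sum_j\Delta_j\le1$, the left-hand side of~\eqref{eq:slack} is at most $\Gamma_0-\kappa^2\rho/100+Hq<\Gamma$. Proposition~\ref{prop:strat} concludes.
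\end{proof}

\begin{proposition}\label{prop:list}
If $G=0$ and $y_\ell\notin A_\ell$ for some $\ell\in[m]$, then $\Phi(Q)>\frac12$.
\end{proposition}

\begin{proof}
The set $Q$ contains at least $y_\ell$ extra items of class $3\ell-1$. Their penalties are positive and nondecreasing, so
\begin{equation}\label{eq:gQ}
g(Q)\ge H\sum_{\ell\in[m]}\Delta_{3\ell}\bigl(\psi_\ell(y_\ell)-\psi_\ell(0)\bigr).
\end{equation}
Take $\eta=0$, so that $B_0=\frac\kappa2\varphi$ and $X^0_j=B_0(N_j)$ for all $j$. On $[0,q]$, let $S:=\max\{B_0,L_1,\dots,L_m\}$, where now
\[
L_\ell(s):=\frac\kappa2\varphi_\ell(s)+H\,\frac{s-N_{3\ell-1}}{U-y_\ell}.
\]
The slopes of $S$ lie in $[\kappa/4,1/2]$. Since $s_{3\ell}-N_{3\ell-1}=U-y_\ell$, we have $L_\ell(s_{3\ell})=B_0(s_{3\ell})+H$. Thus, the conditions at the checkpoints hold.

Clearly, $L_\ell(s)\le B_0(s)$ for $s\le N_{3\ell-1}$. The same holds for $5(\ell+1)U+1\le s\le q$, because there $\varphi(s)-\varphi_\ell(s)\ge1$ and $Hq\le\kappa/2$. It follows that $S(0)=0$, that $S(N_j)=X_j^0$ for $j\notin\{3,6,\dots,3m\}$, and that
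\[
S(N_{3\ell})=X^0_{3\ell}+H\Bigl(1+\frac1{U-y_\ell}\Bigr),\qquad \ell\in[m].
\]
By~\eqref{eq:gQ}, the left-hand side of~\eqref{eq:slack} is at most
\[
\Gamma+H\sum_{\ell\in[m]}\Delta_{3\ell}\Bigl(1+\frac1{U-y_\ell}-\psi_\ell(y_\ell)\Bigr)=\Gamma-HU^{-3}\sum_{\ell:\,y_\ell\notin A_\ell}\Delta_{3\ell}<\Gamma .
\]
Proposition~\ref{prop:strat} concludes.
\end{proof}

Conversely, every solution of the equation provides a good query set.

\begin{proposition}\label{prop:yes}
If $y$ is a solution of the instance of \LE, then $\Phi(Q)\le\frac12$ for some $Q$ with $|Q|=q$.
\end{proposition}

\begin{proof}
Start from the $q$ ordinary items. For each $\ell\in[m]$, add the first $y_\ell$ extra items of class $3\ell-1$ and remove $y_\ell$ items of class $3\ell$. The resulting set $Q$ has $G=0$ by Proposition~\ref{prop:G}, and it satisfies~\eqref{eq:gQ} with equality.

Suppose that some $\mu\in\Xi$ makes the worst-case cost of every $Y$ exceed $\frac12$, and write its residual budget as $\bGam=\frac12+\eta$. Let $S(s)$ be the sum of the $s$ smallest revealed costs, interpolated linearly between integers. Then $S$ is convex, $S(0)=0$ and $X_j\ge S(N_j)$. The set made of $Z_j$ and of the $s_j$ cheapest queried items costs $S(s_j)-h_j+\bGam\vartheta(s_j)$. Hence, the function $E:=S-B_\eta$ satisfies
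\begin{equation}\label{eq:E}
E(s_j)>h_j\ge0\qquad\text{for all }j.
\end{equation}
This gives $X_0\ge N_0S(1)>X_0^\eta$ and $X_{3m+1}-X^\eta_{3m+1}\ge E(q)>0$.

Now fix $\ell\in[m]$ and let $r:=U-y_\ell\ge3$. We have $N_{3\ell-2}=s_{3\ell-2}$, $N_{3\ell-1}=s_{3\ell-1}+y_\ell=s_{3\ell}-r$ and $N_{3\ell}=s_{3\ell}+1$. As $B_\eta$ is affine on $I_\ell$, the function $E$ is convex there, so
\begin{align*}
E(N_{3\ell})&\ge\Bigl(1+\frac1r\Bigr)E(s_{3\ell})-\frac1rE(N_{3\ell-1}),\\
E(N_{3\ell-1})&\ge\Bigl(1+\frac{y_\ell}U\Bigr)E(s_{3\ell-1})-\frac{y_\ell}UE(s_{3\ell-2}).
\end{align*}
Let $\Delta':=\Delta_{3\ell-1}-\Delta_{3\ell}/r$. From $\Delta_{3\ell}\le2\Delta_{3\ell-1}$ and $\Delta_{3\ell-1}\le\Delta_{3\ell-2}$, we get $0\le\Delta'\le\Delta_{3\ell-2}$. Multiplying the two inequalities by $\Delta_{3\ell}$ and $\Delta'$, respectively, we obtain
\[
\sum_{j=3\ell-2}^{3\ell}\Delta_jE(N_j)\ge\Bigl(\Delta_{3\ell-2}-\Delta'\frac{y_\ell}U\Bigr)E(s_{3\ell-2})+\Delta'\Bigl(1+\frac{y_\ell}U\Bigr)E(s_{3\ell-1})+\Delta_{3\ell}\Bigl(1+\frac1r\Bigr)E(s_{3\ell}).
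\]
All three coefficients are nonnegative. By~\eqref{eq:E} and $y_\ell\in A_\ell$, the right-hand side is at least $H\Delta_{3\ell}\psi_\ell(y_\ell)$.

The left-hand side of~\eqref{eq:id} equals $\Gamma$, and $X_j-X_j^\eta\ge E(N_j)$ for $j\ge1$. Therefore,
\[
\Gamma>\Gamma_0+H\sum_{\ell\in[m]}\Delta_{3\ell}\psi_\ell(y_\ell)-g(Q)=\Gamma,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, an instance of \LE\ with $m$ variables reduces in polynomial time to an instance of \DS\ with $6m+4$ distinct deviations, $\max_id_i\le(1+\eps)\min_id_i$, $\Gamma<1$, $p=q+1$ and $c\ge0$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:yes} shows that yes-instances are mapped to yes-instances. Conversely, let $|Q|=q$ and $\Phi(Q)\le\frac12$. By Proposition~\ref{prop:block}(b), $Q$ contains only main items. By Proposition~\ref{prop:eq}, $G=0$. Propositions~\ref{prop:G} and~\ref{prop:list} then show that $y$ is a solution.

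The instance has $2q+mR=O(m^2R)$ items, and all its numbers can be computed in polynomial time. The main items and the fillers each have $3m+2$ distinct deviations. These lie in $[1-K/10,1+2\eps]$, so their ratio is at most $1+3\eps$. It remains to run the construction with a rational parameter at most $\min\{\eps/3,1/2\}$, and to add $1$ to every nominal cost and $p$ to $z$.
\end{proof}

\begin{corollary}\label{cor:hard}
For every fixed $\eps>0$, \DS\ is NP-hard, and W[1]-hard with respect to $k$, on the instances with $\max_id_i\le(1+\eps)\min_id_i$ and $\Gamma<1$. Moreover, suppose that for every $k$ such instances with at most $k$ distinct deviations can be solved in time $f(k)|I|^{\alpha(k)}$, where $f(k),\alpha(k)\ge1$. Then every binary CSP with $M$ constraints and domain size $D$ can be solved in time $f(18M+4)\,(MD)^{O(\alpha(18M+4))}$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:csp} and Theorem~\ref{thm:main}. Finding a clique of size $t$ is NP-hard and W[1]-hard with respect to $t$~\cite{DF}, and it is a binary CSP with $\binom t2$ constraints.
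\end{proof}

\begin{remark}
By~\cite{Marx}, an algorithm for binary CSP whose exponent is $o(M/\log M)$ would contradict the Exponential Time Hypothesis. A recent preprint~\cite{Ring} announces a refutation of the counting version of that hypothesis, and hence of the hypothesis itself. We therefore state the second part of Corollary~\ref{cor:hard} as an unconditional implication. None of our results relies on that hypothesis.
\end{remark}

\section{\DS\ with a fixed number of deviations}
\label{sec:xp}

From now on, the items of each class are sorted by nondecreasing nominal cost. For $k=1$, it is proved in~\cite[Corollary 3]{CGOP} that some optimal query set consists of consecutive items. We show that this holds within every class for any $k$. The proof uses a dual expression of $\Phi(Q)$, in the spirit of the convexification of~\cite{OPR}.

\begin{lemma}\label{lem:dual}
The value $\Phi(Q)$ is the minimum of
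\begin{equation}\label{eq:dual}
\sum_{i\in[n]}c_iu_i+\Gamma\tau+\sum_{i\notin Q}\E\bigl[\mathbf 1_{i\in Y}\pp{d_i-\theta}\bigr]+\sum_{i\in Q}\pp{d_iu_i-\tau}
\end{equation}
over all random pairs $(Y,\theta)$ with $|Y|=p$ and $\theta\in\Theta$, and all $\tau\ge\E[\theta]$, where $u_i:=\Pr(i\in Y)$.
\end{lemma}

\begin{proof}
The function $C(Y,\theta)$ in~\eqref{eq:C} is affine in $\mu$. By the minimax theorem, $\Phi(Q)$ is the minimum over all random pairs of $\max_{\mu\in\Xi}\E[C(Y,\theta)]$. The part of this expectation that depends on $\mu$ is $\sum_{i\in Q}\mu_i(u_i-\E[\theta]/d_i)$. By duality, its maximum over $\Xi$ is $\min_{\sigma\ge0}\{\Gamma\sigma+\sum_{i\in Q}\pp{d_iu_i-\E[\theta]-\sigma}\}$. Set $\tau:=\E[\theta]+\sigma$.
\end{proof}

\begin{theorem}\label{thm:interval}
Some query set that minimizes $\Phi$ among the sets of size $q$ meets every class in a possibly empty set of consecutive items.
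\end{theorem}

\begin{proof}
Minimize~\eqref{eq:dual} jointly over $Q$, the random pair and $\tau$. Permuting the items of a class simultaneously in $Q$ and in $Y$ changes only the first term. Hence, there is a minimizer for which $u$ is nonincreasing along each class. Among those, choose one that minimizes the sum, over the classes met by $Q$, of the distance between the first and the last queried items.

Suppose that an item $h\notin Q$ lies between the first queried item $i_1$ and the last queried item $i_2$ of a class with deviation $\hat d$. Then $u_{i_1}\ge u_h\ge u_{i_2}$. Let $i:=i_1$ if $\hat du_h\ge\tau$, and $i:=i_2$ otherwise. There is an event $F$ of probability $|u_i-u_h|$ on which $Y$ contains the more frequently selected of $i$ and $h$, but not the other; we split outcomes if needed to obtain this exact probability. Let $Q':=Q\setminus\{i\}\cup\{h\}$. Let $Y':=Y$ on $F$, and outside $F$ obtain $Y'$ from $Y$ by exchanging the roles of $i$ and $h$. The vector $u$ is unchanged, and we keep $\theta$ and $\tau$. In~\eqref{eq:dual}, only the terms of $i$ and $h$ in the last two sums can change.

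\medskip\noindent\textbf{(a) Case $\hat du_h\ge\tau$.} The event $\{i\in Y'\}$ is $\{h\in Y\}\cup F$. So the sum over the unqueried items increases by at most $\hat d(u_i-u_h)$. The sum over the queried items decreases by exactly this amount.

\medskip\noindent\textbf{(b) Case $\hat du_h<\tau$.} The event $\{i\in Y'\}$ is $\{h\in Y\}\setminus F$. So the sum over the unqueried items does not increase. The sum over the queried items is unchanged, because $\hat du_i\le\hat du_h<\tau$.

\medskip
In both cases, we obtain a minimizer with the same $u$ and a smaller total distance, a contradiction.
\end{proof}

\begin{corollary}\label{cor:xp}
An optimal query set can be found by solving at most $n^{2k-1}$ linear programs, each with $O(kn)$ variables and constraints.
\end{corollary}

\begin{proof}
A set as in Theorem~\ref{thm:interval} is determined by a starting item in each class and by the number of queries in $k-1$ of the classes. This leaves at most $n^{2k-1}$ candidates. For each of them, $\Phi(Q)$ is the largest $\omega$ such that some $\mu\in\Xi$ satisfies $\omega\le\min_YC(Y,\theta)$ for all $\theta\in\Theta$. Dualizing these $k+1$ selection problems gives the linear program.
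\end{proof}

\section{\DS\ with a fixed number of selected items}
\label{sec:fpt}

The reduction of Section~\ref{sec:hard} uses large values of $p$. We now show that it cannot work with a fixed $p$, unless $\mathrm{FPT}=\mathrm{W}[1]$. For $W\subseteq[n]\setminus Q$, let $\Phi_W(Q)\ge\Phi(Q)$ be defined as $\Phi(Q)$ with the additional requirement $Y\subseteq Q\cup W$. It equals $+\infty$ if $|Q\cup W|<p$.

\begin{lemma}\label{lem:W}
For every $Q$, there is $W\subseteq[n]\setminus Q$ with $|W|\le p(p+1)$ and $\Phi_W(Q)=\Phi(Q)$.
\end{lemma}

\begin{proof}
Let $\mu^*$ be optimal for the adversary, with residual budget $\bGam^*$. For $t\le\min\{p,n-q\}$, let $r_t(\bGam)$ be the smallest worst-case cost of $t$ unqueried items. The adversary's objective depends on the unqueried items only through the functions $r_t$. By~\eqref{eq:C}, $r_t$ is a minimum of finitely many affine functions, each associated with a set of $t$ items. Near $\bGam^*$, it equals the minimum of two of them, namely the active ones with the smallest and the largest slope.

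Let $W$ be the union of the associated sets over all $t$, so that $|W|\le2(1+\dots+p)$. The concave functions of $\mu$ that are maximized in $\Phi_W(Q)$ and in $\Phi(Q)$ coincide near $\mu^*$. Hence, $\mu^*$ is a local maximizer of the former, and therefore a global one.
\end{proof}

\begin{theorem}\label{thm:fpt}
\DS\ can be solved in time $f(k,p)\,n^{p(p+1)}|I|^{O(1)}$ for some computable function $f$.
\end{theorem}

\begin{proof}
The optimal value has polynomial encoding length. As in~\cite[Remark 1]{CGOP}, it thus suffices to decide whether $\Phi(Q)<z$ for some $Q$. By Lemma~\ref{lem:W}, we can enumerate $W$ and look for $Q\subseteq[n]\setminus W$ with $\Phi_W(Q)<z$. Following~\cite[Proposition 1]{CGOP}, this inequality is equivalent to $\gamma(Q)>\Gamma$. Here $\gamma(Q)$ is the minimum of $\bGam+\sum_{i\in Q}\mu_i/d_i$ over all $0\le\mu\le d$ and $\bGam\ge0$ such that $C(Y,\theta)\ge z$ for all $\theta\in\Theta$ and all $Y\subseteq Q\cup W$ with $|Y|=p$.

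Remove the items of $W$ from their classes. Replacing a queried item by a cheaper unqueried item of its class does not increase $\Phi_W(Q)$. We may therefore assume that $Q$ consists of the first $q_j$ items of each class $j\in[k]$. Enumerate the at most $(p+1)^k$ values of the vector $(\min\{q_j,p\})_{j\in[k]}$. Let $Q_0$ consist of the first $\min\{q_j,p\}$ items of each class, and call class $j$ \emph{long} if $q_j\ge p$. If no class is long, then $Q=Q_0$ is checked by linear programming. Otherwise, we claim that
\begin{subequations}\label{eq:gamma}
\begin{align}
\gamma(Q)=\min_{x,\lambda,\bGam\ge0}\ \ &\bGam+\sum_{i\in Q_0}\frac{\pp{x_i-c_i}}{d_i}+\sum_{i\in Q\setminus Q_0}\frac{\pp{\lambda-c_i}}{d_i}\label{eq:gobj}\\
\text{s.t.}\ \ &x_i\le\min\{\lambda,c_i+d_i\},&&\forall i\in Q_0,\\
&\lambda\le c_i+d_i,&&\text{if $i$ is $p$-th in a long class},\\
&C(Y,\theta)\ge z,&&\forall\theta\in\Theta,\ Y\subseteq Q_0\cup W,\ |Y|=p,\label{eq:gY}
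\end{align}
\end{subequations}
where $x$ and $\lambda$ are unrestricted in sign.

Given a feasible point of~\eqref{eq:gamma}, reveal $\max\{x_i,c_i\}$ on $Q_0$ and $\max\{\lambda,c_i\}$ on $Q\setminus Q_0$. These costs respect $0\le\mu\le d$, and the total budget is~\eqref{eq:gobj}. Since $|Q_0|\ge p$, the items of $Y$ in $Q\setminus Q_0$ can be replaced by unused items of $Q_0$, for which $x_i\le\lambda$. Hence, \eqref{eq:gY} implies that every $Y\subseteq Q\cup W$ costs at least $z$.

Conversely, consider revealed costs $\hat x$ that are feasible for $\gamma(Q)$. Sorting them within each class preserves their feasibility and the budget, as in~\cite[Observation 1]{CGOP}. Let $\lambda$ be the $p$-th smallest revealed cost, and let $x_i:=\min\{\hat x_i,\lambda\}$. In a long class, the $p$-th item and all later queried items have $\hat x_i\ge\lambda$. Truncating at $\lambda$ does not change the sum of the $s$ smallest revealed costs for any $s\le p$. So this point is feasible for~\eqref{eq:gamma}, and its objective is at most the budget used. The claim follows.

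The constraints of~\eqref{eq:gamma} do not depend on the numbers $q_j$ of the long classes. If they are infeasible, then $\gamma(Q)=+\infty$ for every choice of these numbers. Otherwise, give each item $i$ after the $p$-th in a long class $j$ a coefficient $\zeta_i\in[0,1]$, such that the coefficients of the class sum to $q_j-p$. Replace the last sum in~\eqref{eq:gobj} by $\sum_i\zeta_i\pp{\lambda-c_i}/d_i$. For integer $q_j$ and every $\lambda$, this sum is largest when $\zeta$ selects the cheapest items. Hence, the maximum over $\zeta$ of the optimal value is $\gamma(Q)$.

After linearizing the positive parts, we have a linear program in which $\zeta$ appears only in the objective, and linearly. In its dual, $\zeta$ appears only in the right-hand side. Maximizing $\gamma(Q)$ subject to $\sum_jq_j=q$ is therefore a mixed-integer linear program whose only integer variables are the at most $k$ numbers $q_j$. Its size is polynomial in $|I|$ and $(kp+p^2+p)^p$. Such a program can be solved in time polynomial in its size, up to a factor depending only on the number of integer variables~\cite{Lenstra,Kannan}.
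\end{proof}

\end{document}
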